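\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{The linear information structures under which every linear quadratic game of a scalar backward stochastic differential equation has a unique Nash equilibrium point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the linear quadratic game of a scalar backward stochastic differential equation introduced by Wang, Xiao and Xiong, with $N\geq2$ players, nonnegative state weights and open-loop controls. When the filtrations of the players and of the coefficients are generated by Wiener integrals, we give a necessary and sufficient condition on these filtrations for a unique Nash equilibrium point to exist for all bounded coefficients. For deterministic coefficients, the condition is that the observation projections commute with each other and with truncation in time. Under the condition, the equilibrium point is obtained from a globally solvable Riccati system. In particular, the structural assumptions of Wang, Xiao and Xiong can all be removed. For arbitrary filtrations of the players, unique solvability for all bounded adapted random coefficients holds if and only if every player has complete information.
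\end{abstract}

\noindent\textbf{Key words:} Asymmetric information; backward stochastic differential equation; commuting projections; Nash equilibrium point; Riccati equation

\section{Introduction}

Games driven by a backward stochastic differential equation (BSDE, for short) describe agents who share the task of meeting a random terminal target. Wang and Yu \cite{WY2010,WY2012} established maximum principles for such games under complete and partial information. Wang, Xiao and Xiong \cite{WXX} then posed a linear quadratic (LQ, for short) game with a scalar state and two differently informed players. They proved existence and uniqueness of the Nash equilibrium point for three information structures. In the notation of Section 2, their theorems require deterministic coefficients and
\begin{equation}\label{old}
b_1^2m_1^{-1}=b_2^2m_2^{-1},\qquad f_1=0,
\end{equation}
and also $f_2=0$ when the two observations are independent. They left open the case $f_1f_2\neq0$, as well as the solvability of the equilibrium system for other filtrations and random coefficients.

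We keep the scalar state, allow $N\geq2$ players, and ask which information structures guarantee a unique equilibrium point for all coefficients. A filtration is called linear if it is generated by Wiener integrals. This class contains the three structures of \cite{WXX}, and also overlapping, delayed, sampled, correlated and Kalman--Bucy observations. The results are as follows.
\begin{itemize}
\item For linear filtrations, conditions (C1)--(C3) of Section 3 are sufficient (Theorem \ref{T1}) and necessary (Theorem \ref{T2}). If one of them fails, some games have no equilibrium point and others have infinitely many.
\item If all bounded adapted coefficients are allowed, as in the general model of \cite{WXX}, complete information is the only structure, linear or not, which gives this guarantee (Theorem \ref{T3}).
\item If the coefficients are deterministic and each of two players observes a set of components of the Brownian motion, four scalar Riccati equations give the equilibrium point in a dynamic feedback form (Theorem \ref{T4}). Neither \eqref{old} nor $f_2=0$ is needed, so the case $f_1f_2\ne0$ is settled.
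\end{itemize}

Besides \cite{WXX}, the closest work that we know of is Wu \cite{Wu}, on a backward LQ game with overlapping information. Its full text was not available to us, and we claim no priority for that particular pattern. Backward LQ problems with one controller are solved in \cite{LZ,SW,WWY}, and a backward Stackelberg game with partial information in \cite{ZS}. Forward games with overlapping or delayed information are treated in \cite{SWX,YS}. These papers fix an information pattern in advance, whereas the present one classifies the patterns. For static games, Miyashita and Ui \cite{MU} study the opposite question of which payoffs give uniqueness under all information structures.

Several tools are borrowed. Expressing the backward state through the forward adjoint process is the method of Lim and Zhou \cite{LZ}. Integral Riccati equations for evolution operators go back to Curtain and Pritchard \cite{CP}. Deterministic open-loop LQ games are known to be solvable when the state is scalar \cite{Eng}, and to be possibly unsolvable in general \cite{Eis}. Our sufficiency proof carries the scalar positivity argument over to a commutative algebra of conditional expectations. Our necessity proof turns any failure of (C1)--(C3) into an overreaction of one player to another.

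The paper proceeds as follows. Section 2 sets up the game and characterizes its equilibrium points. Section 3 proves the four theorems and gives a numerical example. Section 4 contains concluding remarks. The Appendix tests (C1)--(C3) on common observation schemes.

\section{Problem formulation and equilibrium points}

Fix $T>0$. Let $w=(w_1,\dots,w_d)^*$ be a standard Brownian motion with augmented natural filtration $(\F_t)_{0\le t\le T}$. All $\sigma$-fields contain the null sets, and $*$ denotes a transpose or an adjoint. Put $\cH_t=L^2(\F_t)$ and $\cH=\cH_T$, with inner product $\langle X,Y\rangle=\E(XY)$. Put $H=L^2(0,T;\mathbb R^d)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. For $g\in H$, let
$$W(g)=\int_0^Tg^*dw,\qquad \cE(g)=\exp\{W(g)-|g|^2/2\}.$$
All projections are orthogonal. For a projection $\pi$ on $H$, let $\sigma(\pi)$ be the $\sigma$-field generated by $\{W(g):g\in\pi H\}$, and let $E_\pi=\E(\cdot|\sigma(\pi))$. Multiplication by $1_{[0,t]}$ is denoted by $\chi_t$, so that $\sigma(\chi_t)=\F_t$. We use the following standard facts (see \cite{Jan}): the variables $\cE(g)$ span a dense subspace of $\cH$, and
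\begin{equation}\label{gauss}
\langle\cE(g),\cE(g')\rangle=e^{(g,g')},\qquad E_\pi\cE(g)=\cE(\pi g),\qquad E_\pi E_{\pi'}=E_{\pi\pi'}\ \text{ if }\pi\pi'=\pi'\pi .
\end{equation}

\subsection{An economic example}

Suppose that $N$ sponsors finance a fund which must pay $\xi$ at time $T$. Let $\varrho$ be the interest rate, $\theta$ the market price of risk, $z$ the risk exposure of the fund, and $v_i$ the contribution rate of sponsor $i$. The value of the fund satisfies
$$dy=\Big(\varrho y+\theta^*z+\sum_{i=1}^Nv_i\Big)dt+z^*dw,\qquad y(T)=\xi .$$
Each sponsor uses her own market data and wishes to keep $y$ and $v_i$ near her own benchmarks. This is the game below with $f=-\theta$. Here \eqref{old} would mean that the sponsors have equal adjustment costs and that one source of risk earns no premium.

\subsection{Problem formulation}

An \emph{information structure} is a family $(\G^0,\G^1,\dots,\G^N)$ of sub-filtrations of $(\F_t)_{0\le t<T}$, where $N\ge2$. The coefficients are adapted to $\G^0$, and player $i$ observes $\G^i$. A trivial $\G^0$ means deterministic coefficients. A filtration $\G^i$ is \emph{linear} if $\G^i_t=\sigma(p^i_t)$ for an increasing family of projections $p^i_t\le\chi_t$. The structure is linear if all $N+1$ filtrations are.

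Write $P^i_t=\E(\cdot|\G^i_t)$. An increasing family of projections on a separable Hilbert space has at most countably many jumps, and changing a filtration at countably many times does not change the game. We therefore take $P^i_t$, and in the linear case $p^i_t$, to be strongly right-continuous in $t$.

The state equation and the cost functionals are
\begin{equation}\label{state}
-dy=\Big(ay+\sum_{i=1}^Nb_iv_i+f^*z+c\Big)dt-z^*dw,\qquad y(T)=\xi,
\end{equation}
\begin{equation}\label{cost}
\mathcal J_i(v)=\frac12\E\left\{\int_0^T\big[l_i(y-k_i)^2+m_i(v_i-n_i)^2\big]dt+r_i(y(0)-h_i)^2\right\}.
\end{equation}
Here $f$ and $z$ are $\mathbb R^d$-valued, and $y$, $v_i$ are scalar. The time variable is often omitted.

The \emph{coefficients} are bounded $\G^0$-progressive processes $a,f,b_i,l_i,m_i$ and constants $r_i$. We require that $l_i\ge0$, $r_i\geq0$, and that $m_i$ be bounded below by a positive constant. The \emph{data} are $\xi\in\cH$, square-integrable $\F$-progressive processes $c,k_i,n_i$, and real constants $h_i$. The admissible control set of player $i$ is the Hilbert space
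$$\mathscr U_i=\{v_i\in L^2(0,T;\cH):\ v_i(t)=P^i_tv_i(t)\text{ for a.e. }t\}.$$

\textbf{Problem (AI).} Find a Nash equilibrium point, that is, $u\in\mathscr U=\mathscr U_1\times\dots\times\mathscr U_N$ such that each $u_i$ minimizes $\mathcal J_i$ over $\mathscr U_i$ when the other components of $u$ are fixed.

\medskip
We call an information structure \emph{regular} if Problem (AI) has exactly one Nash equilibrium point for all coefficients and all data. We call it \emph{singular} if there are a player $j$ and coefficients with the following two properties.
\begin{itemize}
\item $a=0$ and, for every $i$, $m_i=1$, $r_i>0$ and $l_i$ is bounded below by a positive constant.
\item When all data except $h_j$ vanish, Problem (AI) has no Nash equilibrium point if $h_j\ne0$, and infinitely many if $h_j=0$.
\end{itemize}

\subsection{Nash equilibrium point}

For $s\le t$, set
$$\Gamma_s^t=\exp\left\{\int_s^t\Big(a-\frac12f^*f\Big)d\tau+\int_s^tf^*dw\right\},\qquad U_{s,t}X=\E(\Gamma_s^tX|\F_s).$$
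Then $U_{s,t}^*Y=\Gamma_s^t\E(Y|\F_s)$, and $U_{s,\tau}U_{\tau,t}=U_{s,t}$ for $s\le\tau\le t$. Let $\gamma\ge0$ be an upper bound of $2a+f^*f$. Since $\E((\Gamma_s^t)^2|\F_s)\le e^{\gamma(t-s)}$, we have $\|U_{s,t}\|^2\le e^{\gamma(t-s)}$ on $\cH$. The map $(s,t)\mapsto\Gamma_s^t$ is continuous in $L^4$. Testing on bounded variables shows that $U_{s,t}$ and $U^*_{s,t}$ are strongly continuous. The solution formula for linear BSDEs \cite{EPQ} reads
\begin{equation}\label{mild}
y(s)=U_{s,T}\xi+\int_s^TU_{s,t}\Big(\sum_ib_iv_i+c\Big)(t)dt .
\end{equation}
The next proposition is the $N$-player form of Proposition 2.1 in \cite{WXX}.

\begin{proposition}\label{P}
Let $u\in\mathscr U$ have state $y$, and define
\begin{equation}\label{adj}
x_i(t)=-r_i(y(0)-h_i)\Gamma_0^t-\int_0^tU^*_{s,t}\,l_i(s)(y(s)-k_i(s))ds .
\end{equation}
Then $u$ is a Nash equilibrium point if and only if
\begin{equation}\label{foc}
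P^i_t\big[m_i(u_i-n_i)-b_ix_i\big](t)=0\quad\text{for a.e. }t,\quad i=1,\dots,N.
\end{equation}
\end{proposition}

\emph{Proof.} The functional $\mathcal J_i$ is continuous, quadratic and strictly convex in $v_i$. By \eqref{mild} and Fubini's theorem, its derivative at $u$ in the direction $v_i\in\mathscr U_i$ is $\int_0^T\langle m_i(u_i-n_i)-b_ix_i,v_i\rangle dt$. This vanishes for all $v_i$ exactly when \eqref{foc} holds for $i$. \hfill$\Box$

\medskip
Equation \eqref{adj} is the variation of constants form of $dx_i=[ax_i-l_i(y-k_i)]dt+x_if^*dw$ with $x_i(0)=-r_i(y(0)-h_i)$.

\section{Regular and singular information structures}

For a linear information structure, consider the following conditions. Each is required for all $s,t\in[0,T)$ and all $i,j\in\{1,\dots,N\}$.
\begin{description}
\item[(C1).] $p^i_t\chi_s=\chi_sp^i_t$.
\item[(C2).] $p^i_sp^j_t=p^j_tp^i_s$.
\item[(C3).] $(\chi_s-p^i_s)p^0_t=0$.
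\end{description}
Condition (C1) says that a player who knows $W(g)$ also knows its part $W(\chi_sg)$. Condition (C2) says that two players' observations are independent given their common part. Condition (C3) says that the coefficients, including future ones, depend on the noise up to time $s$ only through what every player knows at time $s$. It holds automatically for deterministic coefficients.

\subsection{Linear information satisfying (C1)--(C3)}

In this subsection the structure is linear and (C1)--(C3) hold. Let $\rho_t$ be the projection onto the closed span of the spaces $\chi_sp^0_\tau H$ with $s\le t$ and $\tau<T$. The definition and (C3) give
\begin{equation}\label{rho}
p^0_t\le\rho_t\le p^i_t\quad(1\le i\le N),\qquad \rho_s\le\rho_t,\quad \chi_s\rho_tH\subseteq\rho_sH\quad(s\le t).
\end{equation}
Let $\Pi_t$ be the set of products $\chi_tp^{i_1}_{t_1}\cdots p^{i_n}_{t_n}$ with $n\ge0$, $1\le i_k\le N$ and $t\le t_k<T$. By (C1) and (C2), these are projections which commute with each other and with every $\chi_s$. The set $\Pi_t$ is closed under products. Each $\pi\in\Pi_t$ satisfies $\rho_t\le\pi\le\chi_t$, and $\chi_s\pi\in\Pi_s$ for $s\le t$.

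Let $\cM_t$ be the strong operator closure of the real linear span of the operators
$$Y\mapsto X\,E_\pi Y\quad\text{on }\cH_t,\qquad X\in L^\infty(\sigma(\rho_t)),\quad\pi\in\Pi_t .$$

\begin{lemma}\label{L1}
$\cM_t$ is a commutative algebra of self-adjoint operators which contains the identity of $\cH_t$. Moreover, $U_{s,t}\cM_tU^*_{s,t}\subseteq\cM_s$ for $s\le t<T$.
\end{lemma}

\emph{Proof.} Since $\rho_t\le\pi$, multiplication by $X$ commutes with $E_\pi$. By \eqref{gauss}, the span is thus a commutative algebra of self-adjoint operators with identity $E_{\chi_t}$. These properties pass to the strong closure, because multiplication is strongly continuous in each factor.

The map $M\mapsto U_{s,t}MU^*_{s,t}$ is linear and strongly continuous, so it remains to treat $M=XE_\pi$. Write
$$\Gamma=\Gamma_s^t,\qquad \pi_s=\chi_s\pi,\qquad \pi^+=\pi_s+I-\chi_s,\qquad\rho^+=\rho_s+I-\chi_s .$$
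Then $\rho_t\le\rho^+\le\pi^+$ and $\pi_s\le\pi\le\pi^+$. The coefficients on $[s,t]$ and the increments of $w$ after $s$ are $\sigma(\rho^+)$-measurable. Hence so is $\Gamma$, as one sees by approximating $f$ by simple $\G^0$-adapted processes.

For $Y\in\cH_s$, \eqref{gauss} gives $E_{\pi^+}Y=E_{\pi_s}Y$. Conditioning first on $\sigma(\pi^+)$, we get
\begin{equation}\label{split}
E_\pi(\Gamma Y)=E_\pi(\Gamma E_{\pi_s}Y)=(E_\pi\Gamma)(E_{\pi_s}Y).
\end{equation}
Consequently
\begin{equation}\label{compress}
U_{s,t}XE_\pi U^*_{s,t}Y=X'E_{\pi_s}Y,\qquad X'=\E\big(\Gamma X\,E_\pi\Gamma\,\big|\F_s\big).
\end{equation}
The projection $\pi$ commutes with $\chi_s$, and with $\rho_s$ because $\rho_s\le\pi$. So it commutes with $\rho^+$, and $E_\pi\Gamma=E_\pi E_{\rho^+}\Gamma=E_{\rho^+}E_\pi\Gamma$. Thus $\Gamma XE_\pi\Gamma$ is $\sigma(\rho^+)$-measurable. Since $E_{\chi_s}E_{\rho^+}=E_{\rho_s}$, the variable $X'$ is $\sigma(\rho_s)$-measurable. By \eqref{compress}, multiplication by $X'$ is a bounded operator on $L^2(\sigma(\rho_s))$, so $X'$ is bounded. Hence $X'E_{\pi_s}\in\cM_s$. \hfill$\Box$

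\medskip
Put $D_i(t)=b_i^2(t)m_i^{-1}(t)P^i_t$. By \eqref{rho}, $D_i(t)$ and multiplication by $l_i(t)$ belong to $\cM_t$. Introduce the Riccati system
\begin{equation}\label{ric}
\Sigma_i(s)=\int_s^TU_{s,t}\big(D_i-\Lambda\Sigma_i\big)(t)U^*_{s,t}\,dt,\qquad\Lambda=\sum_{j=1}^N\Sigma_jl_j,\qquad i=1,\dots,N.
\end{equation}
Here $\Sigma_i(t)$ acts on $\cH_t$ and is extended by zero to $\cH$. Integrals of operators are taken in the strong sense.

\begin{lemma}\label{L2}
System \eqref{ric} has a unique strongly continuous solution on $[0,T]$. It satisfies $\Sigma_i(t)\in\cM_t$ and $\Sigma_i(t)\ge0$ for $t<T$.
\end{lemma}

\emph{Proof.} Let $K$ be a bound for all $\|D_i(t)\|$, and set
$$\vartheta(s)=K\int_s^Te^{\gamma(t-s)}dt,\qquad\mu=\vartheta(0)\sum_j\|l_j\|_\infty .$$
Since $-\dot\vartheta=(\gamma-\mu)\vartheta+K+\mu\vartheta$ and $\vartheta(T)=0$,
\begin{equation}\label{theta}
\vartheta(s)=\int_s^Te^{(\gamma-\mu)(t-s)}(K+\mu\vartheta(t))dt .
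\end{equation}
Let $\mathcal X$ be the set of strongly continuous $N$-tuples such that $\Sigma_i(t)\in\cM_t$ and $0\le\Sigma_i(t)\le\vartheta(t)I$ for $t<T$. It is nonempty, and complete under uniform convergence in operator norm. On $\mathcal X$ define
$$\Phi_i(\Sigma)(s)=\int_s^Te^{-\mu(t-s)}U_{s,t}G_i(t)U^*_{s,t}dt,\qquad G_i=D_i+(\mu I-\Lambda)\Sigma_i .$$
A product of commuting nonnegative operators is nonnegative. Lemma \ref{L1} therefore gives $0\le\Lambda\le\mu I$, $G_i(t)\in\cM_t$ and $0\le G_i(t)\le(K+\mu\vartheta(t))I$. By \eqref{theta}, $0\le\Phi_i(\Sigma)(s)\le\vartheta(s)I$.

The integrand lies in $\cM_s$ by Lemma \ref{L1}. So for any $Y_1,\dots,Y_n\in\cH_s$, the vector $(\Phi_i(\Sigma)(s)Y_k)_{k\le n}$ is in the closure of the linear space $\{(MY_k)_{k\le n}:M\in\cM_s\}$. As $\cM_s$ is strongly closed, $\Phi_i(\Sigma)(s)\in\cM_s$. Strong continuity follows by dominated convergence. Thus $\Phi$ maps $\mathcal X$ into itself. Also,
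$$\max_i\|\Phi_i(\Sigma)(s)-\Phi_i(\Sigma')(s)\|\le3\mu e^{\gamma T}\int_s^T\max_i\|\Sigma_i(t)-\Sigma_i'(t)\|dt .$$
Hence a power of $\Phi$ is a contraction, and $\Phi$ has a fixed point $\Sigma$. For this point, Fubini's theorem yields
$$\mu\int_s^TU_{s,t}\Sigma_i(t)U_{s,t}^*dt=\int_s^T\big(1-e^{-\mu(t-s)}\big)U_{s,t}G_i(t)U^*_{s,t}dt=\int_s^TU_{s,t}G_i(t)U^*_{s,t}dt-\Sigma_i(s),$$
which is \eqref{ric}. Every strongly continuous solution is bounded in norm, so uniqueness follows from Gronwall's inequality. \hfill$\Box$

\medskip
Let $\mathcal C$ be the space of continuous maps $y:[0,T]\to\cH$ with $y(t)\in\cH_t$. Put $\bar c(t)=c(t)+\sum_ib_i(t)P^i_tn_i(t)$. The linear Volterra equation
\begin{equation}\label{eta}
\eta(s)=U_{s,T}\xi+\int_s^TU_{s,t}\Big(\bar c+\sum_i\Sigma_il_ik_i-\Lambda\eta\Big)(t)dt
\end{equation}
has a bounded kernel, so Picard iteration gives a unique solution $\eta\in\mathcal C$. Since $\cH_0=\mathbb R$, each $\Sigma_i(0)$ is a nonnegative number, and we may define
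\begin{equation}\label{y0}
y_0=\frac{\eta(0)+\sum_ir_ih_i\Sigma_i(0)}{1+\sum_ir_i\Sigma_i(0)} .
\end{equation}
In variation of constants form, the forward system
\begin{equation}\label{fwd}
dx_i=\Big[ax_i-l_i\Big(\sum_j\Sigma_jx_j+\eta-k_i\Big)\Big]dt+x_if^*dw,\qquad x_i(0)=-r_i(y_0-h_i),
\end{equation}
is also a linear Volterra equation with a bounded kernel. It has a unique solution in $\mathcal C^N$.

\begin{theorem}\label{T1}
A linear information structure satisfying (C1)--(C3) is regular. The Nash equilibrium point and its state are
\begin{equation}\label{ne}
u_i(t)=m_i^{-1}(t)b_i(t)P^i_tx_i(t)+P^i_tn_i(t),\qquad y=\sum_j\Sigma_jx_j+\eta,
\end{equation}
where $\Sigma_i$, $\eta$ and $x_i$ solve \eqref{ric}, \eqref{eta} and \eqref{fwd}, respectively.
\end{theorem}

\emph{Proof.} The proof has three steps.

\textbf{\emph{Step 1:}} The equilibrium system.

By \eqref{rho}, $b_i$ and $m_i$ are $\G^i$-adapted. So \eqref{foc} is equivalent to the first formula in \eqref{ne}, with $x_i$ given by \eqref{adj}. By Proposition \ref{P}, equilibrium points correspond one-to-one to the solutions $(y,x_1,\dots,x_N)\in\mathcal C^{N+1}$ of \eqref{adj} and
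\begin{equation}\label{ham}
y(s)=U_{s,T}\xi+\int_s^TU_{s,t}\Big(\sum_iD_ix_i+\bar c\Big)(t)dt .
\end{equation}

\textbf{\emph{Step 2:}} Decoupling.

Take any $y\in\mathcal C$, define $x_i$ by \eqref{adj}, and put $\psi=\sum_i\Sigma_ix_i\in\mathcal C$. For $s\le t$,
$$x_i(t)=U^*_{s,t}x_i(s)-\int_s^tU^*_{\tau,t}\big(l_i(y-k_i)\big)(\tau)d\tau .$$
Apply $U_{s,t}(D_i-\Lambda\Sigma_i)(t)$ and integrate in $t$. Using $U_{s,t}=U_{s,\tau}U_{\tau,t}$, Fubini's theorem and \eqref{ric}, we obtain
$$\int_s^TU_{s,t}\big((D_i-\Lambda\Sigma_i)x_i\big)(t)dt=\Sigma_i(s)x_i(s)-\int_s^TU_{s,\tau}\big(\Sigma_il_i(y-k_i)\big)(\tau)d\tau .$$
Summing over $i$ gives
$$\int_s^TU_{s,t}\Big(\sum_iD_ix_i\Big)(t)dt=\psi(s)+\int_s^TU_{s,t}\Big(\sum_i\Sigma_il_ik_i-\Lambda(y-\psi)\Big)(t)dt .$$
Therefore \eqref{ham} holds if and only if $y-\psi$ solves \eqref{eta}, that is, if and only if $y=\psi+\eta$.

\textbf{\emph{Step 3:}} Existence and uniqueness.

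Let $(y,x)$ solve \eqref{adj} and \eqref{ham}. Step 2 gives $y(0)=\eta(0)-\sum_ir_i\Sigma_i(0)(y(0)-h_i)$, so $y(0)=y_0$. Then $x$ solves \eqref{fwd}. This determines $x$, and hence $y$.

Conversely, let $x$ solve \eqref{fwd} and put $y=\sum_j\Sigma_jx_j+\eta$. Then $y(0)=y_0$ by \eqref{y0}, so \eqref{adj} holds. Step 2 now gives \eqref{ham}. \hfill$\Box$

\subsection{Linear information violating (C1)--(C3)}

Suppose that player $j$ pushes $y(0)$ upwards, and that player $i$ responds so strongly that the net effect on $y(0)$ is negative. Then one value of $r_j$ makes the equilibrium equations degenerate. The following lemma detects this situation. It holds for arbitrary filtrations.

\begin{lemma}\label{L3}
Let $i\ne j$ be players, $s\in[0,T)$, $t,\tau\in[s,T)$ and $\lambda\ge0$. Let $a=0$, let $f$ be bounded and $\G^0$-progressive, and let $X\in L^\infty(\G^0_\tau)$. Put
$$P=P^i_s,\qquad R=U_{s,T},\qquad S=RP^i_tR^*,\qquad\zeta=XP^j_\tau(X\Gamma_0^\tau),$$
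\begin{equation}\label{k0}
\kappa_0=\big\langle(I-P)\Gamma_0^s,\ (I+\lambda S)^{-1}R\zeta\big\rangle .
\end{equation}
If $\kappa_0<0$, then the information structure is singular.
\end{lemma}

\emph{Proof.} Take $m_k=1$ for every player $k$, and let all data except $h_j$ vanish. Denote the state of $u\in\mathscr U$ by $y^u$.

\textbf{\emph{Step 1:}} Reduction to a sign.

Define a bounded operator $\mathcal A$ on $\mathscr U$ by
$$(\mathcal Au)_k(t')=u_k(t')+P^k_{t'}\left[b_k(t')\left(\int_0^{t'}U^*_{s',t'}l_k(s')y^u(s')ds'+1_{\{k\ne j\}}r_ky^u(0)\Gamma_0^{t'}\right)\right].$$
Let $v^\circ\in\mathscr U$ have $j$-th component $P^j_{t'}(b_j(t')\Gamma_0^{t'})$ and all other components zero. Neither $\mathcal A$ nor $v^\circ$ depends on $r_j$. Condition \eqref{foc} becomes
$$\mathcal Au=-r_j(y^u(0)-h_j)v^\circ .$$
Suppose that $\mathcal A$ is invertible, and put $u^\circ=\mathcal A^{-1}v^\circ$ and $\kappa=y^{u^\circ}(0)$. The equilibrium points are then the multiples $\theta u^\circ$ with $\theta=-r_j(\theta\kappa-h_j)$. If $\kappa<0$, then $u^\circ\ne0$, and for $r_j=-1/\kappa$ this equation reads $\theta=\theta+r_jh_j$. It has no solution for $h_j\ne0$, and every real $\theta$ solves it for $h_j=0$.

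From now on take $l_k=0$ for $k\ne i$ and $r_k=0$ for $k\ne j$. Then $(\mathcal Au)_k=u_k$ for $k\ne i$. The $(i,i)$ block of $\mathcal A$ is the identity plus a nonnegative self-adjoint operator. So $\mathcal A$ is block triangular and invertible.

It suffices to achieve $\kappa<0$ with such coefficients. Indeed, adding $\varepsilon>0$ to all $l_k$, and to all $r_k$ with $k\neq j$, changes $\mathcal A$ by $O(\varepsilon)$ in norm. For small $\varepsilon$, this preserves invertibility and the sign of $\kappa$.

\textbf{\emph{Step 2:}} Coefficients concentrated on short intervals.

For $\nu>0$ and small $\delta>0$, let
$$I_n=(s+(n-1)\delta,s+n\delta]\ \ (n=1,2,3),\quad I_4=(t+3\delta,t+4\delta],\quad I_5=(\tau+3\delta,\tau+4\delta].$$
Choose $b_k=0$ for $k\ne i,j$, and
$$l_i=\delta^{-1}(\nu1_{I_1}+\lambda1_{I_3}),\qquad b_i=\delta^{-1/2}(\nu^{-1}1_{I_2}+1_{I_4}),\qquad b_j=\delta^{-1/2}X1_{I_5}.$$
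These processes are bounded and $\G^0$-progressive. Since $u_j^\circ=v_j^\circ$, we may set
$$\zeta^\delta=\int_{I_5}b_ju^\circ_jdt'=\frac1\delta\int_{I_5}XP^j_{t'}(X\Gamma_0^{t'})dt',\qquad Z_1^\delta=\int_{I_2}b_iu_i^\circ dt',\qquad Z_2^\delta=\zeta^\delta+\int_{I_4}b_iu_i^\circ dt'.$$
Write $R_{s'}=U_{s',T}$. Because $a=0$, the operators $U_{s',t'}$ and $R_{s'}$ agree on $\cH_{t'}$, and so $P^i_{t'}U^*_{s',t'}=P^i_{t'}R^*_{s'}$. By \eqref{mild},
\begin{equation}\label{ypieces}
y^{u^\circ}(s')=R_{s'}(Z^\delta_1+Z^\delta_2)\ \text{ for }s'\le s+\delta,\qquad y^{u^\circ}(s')=R_{s'}Z^\delta_2\ \text{ for }s'\in I_3 .
\end{equation}
Let $M_n$ and $P_n$ be the averages over $s'\in I_n$ of $R^*_{s'}R_{s'}$ and of $P^i_{s'}$, respectively. Multiply $(\mathcal Au^\circ)_i=0$ by $b_i$ and integrate over $I_2$ and over $I_4$. This gives
$$(I+\mathbf P^\delta\mathbf M^\delta)\begin{pmatrix}Z_1^\delta\\Z_2^\delta\end{pmatrix}=\begin{pmatrix}0\\\zeta^\delta\end{pmatrix},\qquad
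\mathbf P^\delta=\begin{pmatrix}\nu^{-2}P_2&0\\0&P_4\end{pmatrix},\qquad
\mathbf M^\delta=\begin{pmatrix}\nu M_1&\nu M_1\\\nu M_1&\nu M_1+\lambda M_3\end{pmatrix}.$$
Both matrices are nonnegative self-adjoint operators on $\cH\times\cH$. For any two such operators,
$$(I+\mathbf{PM})^{-1}=I-\mathbf P^{1/2}(I+\mathbf P^{1/2}\mathbf M\mathbf P^{1/2})^{-1}\mathbf P^{1/2}\mathbf M,$$
and this inverse has norm at most $1+\|\mathbf P\|\|\mathbf M\|$.

\textbf{\emph{Step 3:}} Two limits.

Fix $\nu$ and let $\delta\to0$. By right-continuity, $\zeta^\delta\to\zeta$ in $\cH$, and strongly $P_2\to P$, $P_4\to P^i_t$ and $M_1,M_3\to R^*R$. The inverses above are uniformly bounded. Hence $(Z_1^\delta,Z_2^\delta)$ converges to the solution of
$$Z_1+\nu^{-1}PR^*R(Z_1+Z_2)=0,\qquad Z_2+P^i_tR^*R\big(\nu(Z_1+Z_2)+\lambda Z_2\big)=\zeta .$$
Put $Y=RZ_2$. Since $RP=P=PR^*$, the first equation gives $RZ_1=Z_1=-(1+\nu)^{-1}PY$. Applying $R$ to the second gives
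$$\Big[I+\lambda S+\nu S\big(I-(1+\nu)^{-1}P\big)\Big]Y=R\zeta .$$
By \eqref{ypieces} at $s'=0$,
$$\lim_{\delta\to0}\kappa=\langle\Gamma_0^s,R(Z_1+Z_2)\rangle=\big\langle\Gamma_0^s,(I-(1+\nu)^{-1}P)Y\big\rangle .$$
Now let $\nu\to0$. As $S\ge0$, we have $Y\to(I+\lambda S)^{-1}R\zeta$, so the last expression tends to $\kappa_0<0$. Choosing first $\nu$ and then $\delta$ small, we get $\kappa<0$. \hfill$\Box$

\begin{theorem}\label{T2}
A linear information structure which violates one of (C1)--(C3) is singular. Hence, for a linear information structure, the following are equivalent:
\begin{enumerate}
\item[(a)] (C1)--(C3) hold;
\item[(b)] the structure is regular;
\item[(c)] Problem (AI) has at least one Nash equilibrium point for all coefficients and data;
\item[(d)] Problem (AI) has at most one Nash equilibrium point for all coefficients and data.
\end{enumerate}
\end{theorem}

\emph{Proof.} The equivalences follow from the first assertion and Theorem \ref{T1}. We prove the first assertion by Lemma \ref{L3} with a deterministic $f$. In that case
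$$\Gamma_0^s=\cE(\chi_sf),\qquad R^*Y=\cE(f-\chi_sf)\,\E(Y|\F_s).$$
The last two factors are independent, so $R$ depends continuously on $f\in H$ in operator norm. Thus \eqref{k0} is a continuous function of $f\in H$. Since bounded functions are dense in $H$, it is enough to obtain $\kappa_0<0$ for some $f\in H$.

\textbf{\emph{Case 1:}} (C1) fails.

Suppose that $p^i_t$ does not commute with $\chi_s$. Then $s<t$ and $\chi_sp^i_t(I-\chi_s)\ne0$. Choose $\phi\in H$ with $\chi_s\phi=0$ and $g=\chi_sp^i_t\phi\ne0$. Note that $p^i_sg=p^i_sp^i_t\phi=p^i_s\phi=0$.

Take any player $j\ne i$, and let $\tau=s$, $X=1$, $f=\phi+\varepsilon g$. Then $R$ and $S$ do not depend on $\varepsilon$. Moreover $(I-P)\Gamma_0^s=\cE(\varepsilon g)-1$ and $R\zeta=\cE(\varepsilon p^j_sg)$. Hence
$$\lim_{\varepsilon\to0}\frac{\kappa_0}\varepsilon=\langle W(g),(I+\lambda S)^{-1}1\rangle=-\lambda\langle W(g),S1\rangle+O(\lambda^2).$$
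On the other hand,
$$\langle W(g),S1\rangle=\E\big[W(g)\cE(\phi)\cE(p^i_t\phi)\big]=(g,\phi+p^i_t\phi)\,e^{(\phi,p^i_t\phi)}=|g|^2e^{|p^i_t\phi|^2}>0 .$$
So $\kappa_0<0$ if we choose first $\lambda>0$ and then $\varepsilon>0$ small.

\textbf{\emph{Case 2:}} (C1) holds and (C2) fails.

Suppose that $p=p^i_s$ and $q=p^j_\tau$ do not commute, where we may assume $s\le\tau$. Then $i\ne j$, since the projections of one player are nested. Choose $\phi\in pH$ with $g=(I-p)q\phi\ne0$. By (C1), $\chi_sq\phi=q\phi$, so $\chi_sg=g$.

Let $t=s$, $\lambda=0$, $X=1$ and $f=\phi-g/2$. Then $\chi_sf=f$, $pf=\phi$ and $R=\E(\cdot|\F_s)$. Thus
$$\kappa_0=\langle\cE(f)-\cE(\phi),\cE(qf)\rangle=e^{(f,qf)}-e^{(\phi,qf)} .$$
This is negative, because
$$(f-\phi,qf)=-\tfrac12(g,q\phi)+\tfrac14|qg|^2=-\tfrac12|g|^2+\tfrac14|qg|^2<0 .$$

\textbf{\emph{Case 3:}} (C1) and (C2) hold, and (C3) fails.

There are $i,s,\tau$ and $\phi\in p^0_\tau H$ with $g=(\chi_s-p^i_s)\phi\ne0$. Increasing $\tau$ if necessary, we assume $\tau\ge s$. Take a player $j\ne i$ and put $q=p^j_\tau$. Since $q$ commutes with the projection $\chi_s-p^i_s$, we have $(g+qg,\phi)=|g|^2+|qg|^2>0$.

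Let $t=s$, $\lambda=0$, $f=\varepsilon g$ and $X=1-\theta\sin W(\phi)$. Then
\begin{align*}
\lim_{\varepsilon\to0}\frac{\kappa_0}\varepsilon=\langle W(g),X\,P^j_\tau X\rangle&=-\theta\,\E\big[W(g+qg)\sin W(\phi)\big]+O(\theta^2)\\
&=-\theta\,(g+qg,\phi)\,e^{-|\phi|^2/2}+O(\theta^2).
\end{align*}
So $\kappa_0<0$ if we choose first $\theta>0$ and then $\varepsilon>0$ small. \hfill$\Box$

\subsection{Arbitrary information with $\G^0_t=\F_t$}

In the general model of \cite{WXX}, the coefficients are $\F$-adapted and the filtrations of the players are arbitrary. The next theorem does not assume linearity.

\begin{theorem}\label{T3}
Let $\G^0_t=\F_t$, and let $\G^1,\dots,\G^N$ be arbitrary right-continuous sub-filtrations. The structure is regular if $\G^i_t=\F_t$ for all $i$ and all $t<T$. Otherwise it is singular.
\end{theorem}

\emph{Proof.} With complete information, $p^i_t=\chi_t$ for $0\le i\le N$, and Theorem \ref{T1} applies.

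Suppose now that $\G^i_s\ne\F_s$. Take a player $j\ne i$, and put $P=P^i_s$ and $Q=P^j_s$. Choose a bounded $Z\in\cH_s$ with $(I-P)Z\ne0$, and let $X=1+\theta(Z-\frac12QZ)$. Then $X\cdot QX=1+\theta Z+O(\theta^2)$. Fix $\theta\neq0$ so small that
$$Z'=(I-P)(X\cdot QX)\ne0 .$$
Since $Z'\in\cH_s$ has mean zero, $Z'=\int_0^s\phi^*dw$ for a nonzero square-integrable progressive process $\phi$. Put $\psi=1_{[0,s]}\,\phi/(1+\phi^*\phi)$, which is bounded. In Lemma \ref{L3}, take $t=\tau=s$, $\lambda=0$ and $f=-\varepsilon\psi$. As $\varepsilon\to0$, $(\Gamma_0^s-1)/\varepsilon\to-\int_0^s\psi^*dw$ in $\cH$. Hence
$$\lim_{\varepsilon\to0}\frac{\kappa_0}{\varepsilon}=-\Big\langle\int_0^s\psi^*dw,\ Z'\Big\rangle=-\E\int_0^s\frac{\phi^*\phi}{1+\phi^*\phi}\,dt<0,$$
and the lemma applies for small $\varepsilon>0$. \hfill$\Box$

\subsection{Special asymmetric information: two sets of components}

Let $N=2$ and let the coefficients be deterministic. Suppose that player $i$ observes the components $w_k$ with $k\in A_i$, where $A_1,A_2\subseteq\{1,\dots,d\}$ are arbitrary. The three cases of \cite{WXX} have $d=2$, $A_2=\{2\}$, and $A_1=\{2\}$, $\{1,2\}$ or $\{1\}$.

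Put $A_0=A_1\cap A_2$. For $i=0,1,2$, let $F_i=\sum_{k\in A_i}f_k^2$, and let $Q_i$ be the conditional expectation given the paths of $w_k$, $k\in A_i$. Then $Q_1Q_2=Q_0$, and $Q_i=P^i_t$ on $\cH_t$ for $i=1,2$. Introduce the ordinary differential equations
\begin{equation}\label{ode}
\left\{\begin{aligned}
&\dot\alpha_i+(2a+F_i)\alpha_i-l_i\alpha_i^2+b_i^2m_i^{-1}=0,\\
&\dot\beta_i+(2a+F_0)\beta_i-(l_1\beta_1+l_2\beta_2)\beta_i+(F_i-F_0)\alpha_i+b_i^2m_i^{-1}=0,\\
&\alpha_i(T)=\beta_i(T)=0,\qquad i=1,2.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{T4}
In this setting, \eqref{ode} has a unique solution on $[0,T]$, it is nonnegative, and
\begin{equation}\label{sig}
\Sigma_i=\alpha_i(Q_i-Q_0)+\beta_iQ_0 .
\end{equation}
Problem (AI) has the unique Nash equilibrium point $u_i=m_i^{-1}b_i\hat x_i+Q_in_i$ $(i=1,2)$. Here $\hat x_i$, $\bar x_i$ and the filtered states $\hat y_i=Q_iy$, $\bar y=Q_0y$ are determined by
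\begin{equation}\label{filter}
\left\{\begin{aligned}
d\hat x_i&=\big[a\hat x_i-l_i(\hat y_i-Q_ik_i)\big]dt+\hat x_i\textstyle\sum_{k\in A_i}f_kdw_k,\\
d\bar x_i&=\big[a\bar x_i-l_i(\bar y-Q_0k_i)\big]dt+\bar x_i\textstyle\sum_{k\in A_0}f_kdw_k,\\
\bar y&=\beta_1\bar x_1+\beta_2\bar x_2+Q_0\eta,\qquad \hat y_i=\bar y+\alpha_i(\hat x_i-\bar x_i)+(Q_i-Q_0)\eta,\\
\hat x_i(0)&=\bar x_i(0)=-r_i(y_0-h_i),
\end{aligned}\right.
\end{equation}
with $\eta$ and $y_0$ given by \eqref{eta} and \eqref{y0}.
\end{theorem}

\emph{Proof.} Consider the maximal solution of \eqref{ode}, backwards from $T$. First each $\alpha_i$, and then each $\beta_i$, solves an equation of the form $-\dot\varphi=g_1\varphi+g_2$, $\varphi(T)=0$, with $g_1$ locally bounded and $g_2\ge0$. So all four functions are nonnegative. Dropping the quadratic terms then bounds them above by solutions of linear equations. Hence the solution exists on $[0,T]$.

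The variable $Q_i\Gamma_s^t$ is obtained from $\Gamma_s^t$ by setting $f_k=0$ for $k\notin A_i$. So \eqref{compress} gives
$$U_{s,t}Q_iU^*_{s,t}=\exp\Big\{\int_s^t(2a+F_i)d\tau\Big\}Q_i\quad\text{on }\cH_s,\qquad i=0,1,2.$$
The projections $Q_1-Q_0$, $Q_2-Q_0$ and $Q_0$ are mutually orthogonal. For the operators \eqref{sig}, this yields
$$D_i-\Lambda\Sigma_i=(b_i^2m_i^{-1}-l_i\alpha_i^2)Q_i+\big(l_i\alpha_i^2-(l_1\beta_1+l_2\beta_2)\beta_i\big)Q_0 .$$
Compare with $\Sigma_i=\alpha_iQ_i+(\beta_i-\alpha_i)Q_0$. In \eqref{ric}, the coefficients of $Q_i$ agree by the first equation of \eqref{ode}. Those of $Q_0$ agree by the difference of the two equations. So \eqref{sig} solves \eqref{ric}.

Conditions (C1)--(C3) clearly hold, and Theorem \ref{T1} applies. Put $\hat x_i=Q_ix_i$ and $\bar x_i=Q_0x_i$. Applying $Q_i$ and $Q_0$ to \eqref{adj}, and using \eqref{split}, gives the first two lines of \eqref{filter}. Applying them to $y=\sum_j\Sigma_jx_j+\eta$ gives the third. After substitution, \eqref{filter} is a linear stochastic differential equation with bounded coefficients, so its solution is unique. \hfill$\Box$

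\medskip
The equations for $(\hat x_i,\bar x_1,\bar x_2)$ involve only $\G^i$-adapted processes, so player $i$ can solve them from her own observations.

\begin{remark}
The feedback of $\hat y_i$ in \eqref{filter} is dynamic. The arXiv version of \cite{WXX} states static feedback formulas with deterministic offsets, and these do not hold for every random $\xi$. For instance, let $d=2$, $A_1=A_2=\{2\}$, $a=0$, $f=0$, $b_i=l_i=m_i=r_i=1$ and $\xi=w_2(T)$, with all other data zero. By \eqref{filter}, $u_1=\hat x_1$ has absolutely continuous paths. The formula in Theorem 3.1 there gives $u_1(t)=g(t)w_2(t)$ with $g$ smooth and $g(0)\neq0$, which has nonzero quadratic variation. The existence and uniqueness assertions of \cite{WXX} are not affected.
\end{remark}

\subsection{Numerical example}

We give an explicit game with no equilibrium point. Let $N=d=2$ and $T=3$. Player 1 observes $w_1$, and player 2 observes $w_1+w_2$. Take $a=0$, $m_1=m_2=1$, $l_2=0$, $r_1=0$ and
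$$f=(3,-1)^*1_{[0,1]},\qquad l_1=1_{[1,2]},\qquad b_1=b_2=1_{[2,3]},\qquad r_2=\frac2{e^3-2e^2}\approx0.377 .$$
All data except $h_2$ vanish. Put $g_1=(1,0)^*1_{[0,1]}$ and $g_2=(1,1)^*1_{[0,1]}$.

By \eqref{foc}, an equilibrium point must have $u_2=\theta\cE(g_2)1_{[2,3]}$ with $\theta=-r_2(y(0)-h_2)$. The unique best response of player 1 is $u_1=-\frac\theta2\cE(g_1)1_{[2,3]}$. Indeed, with these controls $y=\theta(\cE(g_2)-\frac12\cE(g_1))$ on $[1,2]$, and so $P^1_tx_1(t)=-\frac\theta2\cE(g_1)$ on $[2,3]$. By \eqref{gauss},
$$y(0)=\langle\cE(f),y(1)\rangle=\theta\Big(e^2-\frac12e^3\Big)=-\frac\theta{r_2}.$$
The equation for $\theta$ becomes $\theta=\theta+r_2h_2$. There is no equilibrium point for $h_2\ne0$, and a whole line of them for $h_2=0$. If player 2 observes $w_2$ instead, or both components, Theorem \ref{T4} gives exactly one.

\section{Concluding remarks}

For a scalar state and linear filtrations, (C1)--(C3) describe exactly when Problem (AI) is uniquely solvable for all coefficients. The three structures of \cite{WXX} satisfy these conditions when the coefficients are deterministic. By Theorem \ref{T3}, the same three structures become singular once all adapted coefficients are allowed.

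Singularity means that some games fail, and does not decide whether a given game has an equilibrium point. We have not classified nonlinear observation filtrations when the coefficients are deterministic. Lemma \ref{L3} still gives a necessary condition for regularity in that case.

\section*{Appendix}

We apply Theorems \ref{T1} and \ref{T2} to several observation schemes. The coefficients are deterministic unless stated otherwise.

\medskip
\textbf{Example A.1} (Delayed and intermittent observation). Suppose that player $i$ learns the increment $dw_k(s)$ at a deterministic time $\tau_{ik}(s)\in[s,\infty]$, measurable in $s$. That is, $p^i_t$ is multiplication by the indicator of $\{(s,k):\tau_{ik}(s)\le t\}$. Multiplication operators commute, so the structure is regular for any number of players and any delays. It remains regular if the coefficients are adapted to components of $w$ which all players observe without delay, since (C3) then holds.

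\medskip
\textbf{Example A.2} (Correlated observation). Suppose that player $i$ observes $C_iw$ for a constant matrix $C_i$. Then (C1) holds. The structure is regular if and only if the projections of $\mathbb R^d$ onto the row spaces of the $C_i$ commute. For two nonzero scalar observations, this means that their correlation is $0$, $1$ or $-1$.

\medskip
\textbf{Example A.3} (Sampled observation). Suppose that some player $i$ observes $w$ only at times $0<t_1<\dots<t_n<T$. The range of $p^i_{t_1}$ consists of the functions which are constant on $[0,t_1]$ and vanish afterwards. It is not invariant under $\chi_s$ for $0<s<t_1$. So (C1) fails, and the structure is singular whatever linear information the other players have.

\medskip
\textbf{Example A.4} (Kalman--Bucy observation). Let $d=2$, and suppose that some player $i$ observes $Y(t)=\int_0^tw_1(s)ds+w_2(t)$. Computing $\int_0^t\phi\,dY$ shows that the range of $p^i_t$ consists of the functions
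$$\tau\mapsto\Big(\int_\tau^t\phi(s)ds,\ \phi(\tau)\Big)^*1_{[0,t]}(\tau),\qquad\phi\in L^2(0,t).$$
Take $\phi=1$ and apply $\chi_s$ with $0<s<t$. The result is $(t-\tau,1)^*1_{[0,s]}(\tau)$. The only element of the range with this second component is $(s-\tau,1)^*1_{[0,s]}(\tau)$. So (C1) fails, and the structure is again singular whatever linear information the other players have.

\begin{thebibliography}{99}

\bibitem{CP} R. F. Curtain and A. J. Pritchard, The infinite-dimensional Riccati equation for systems defined by evolution operators, \emph{SIAM J. Control Optim.} 14 (1976), 951--983.

\bibitem{Eis} T. Eisele, Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games, \emph{J. Optim. Theory Appl.} 37 (1982), 443--468.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

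\bibitem{Eng} J. C. Engwerda, On the open-loop Nash equilibrium in LQ-games, \emph{J. Econom. Dynam. Control} 22 (1998), 729--762.

\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, \emph{SIAM J. Control Optim.} 40 (2001), 450--474.

\bibitem{MU} M. Miyashita and T. Ui, On the Pettis integral approach to large population games, arXiv:2403.17605.

\bibitem{SWX} J. Shi, G. Wang and J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 83.

\bibitem{SW} J. Sun and H. Wang, Linear-quadratic optimal control for backward stochastic differential equations with random coefficients, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), article 46.

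\bibitem{WWY} G. Wang, W. Wang and Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information, arXiv:2012.08032.

\bibitem{WXX} G. Wang, H. Xiao and J. Xiong, A kind of linear quadratic non-zero sum differential game of backward stochastic differential equation with asymmetric information, arXiv:1407.0430.

\bibitem{WY2010} G. Wang and Z. Yu, A Pontryagin's maximum principle for non-zero sum differential games of BSDEs with applications, \emph{IEEE Trans. Automat. Control} 55 (2010), 1742--1747.

\bibitem{WY2012} G. Wang and Z. Yu, A partial information non-zero sum differential game of backward stochastic differential equations with applications, \emph{Automatica} 48 (2012), 342--352.

\bibitem{Wu} S. Wu, Linear-quadratic non-zero sum backward stochastic differential game with overlapping information, \emph{IEEE Trans. Automat. Control} 68 (2023).

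\bibitem{YS} Y. Ye and J. Shi, Linear-quadratic non-zero sum differential game with asymmetric delayed information, arXiv:2510.21152.

\bibitem{ZS} Y. Zheng and J. Shi, A Stackelberg game of backward stochastic differential equations with partial information, arXiv:1910.10299.

\end{thebibliography}

\end{document}
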